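# Tree-Field Integration without Separators: From Euler Tours to Quadrants

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main theorem of Choromanski et al. (2024): if $f$ is $d$-cordial, then a field on any weighted tree with $N$ vertices can be $f$-integrated **exactly** in time $O(N\log^{d+1}N)$. Earlier arguments cut the tree recursively at balanced separators. Ours never cuts the tree. It lists the depths along one depth-first walk and divides the resulting matrix into quadrants. A comparison of three minima decides when to stop dividing, and a short count bounds the number of blocks of each size. There are no separators, auxiliary trees or correction terms. The bounds for rational, polynomial, exponential, trigonometric and exponentiated quadratic functions follow.

## 1 Introduction

Many learning algorithms spend most of their time applying a dense kernel matrix to vectors. We consider kernels that depend on distance in a tree. Let $\mathcal T$ be a tree with $N\ge 2$ vertices and arbitrary positive edge weights, and let $f:\mathbb R\to\mathbb R$. The *$f$-integration* of a field $\mathbf X$ on the vertices is the computation of

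$$
(\mathbf M_f\mathbf X)[v]=\sum_{w\in V(\mathcal T)}f(\mathrm{dist}(v,w))\,\mathbf X[w]\qquad\text{for all }v\in V(\mathcal T). \tag{1}
$$

Such sums occur in mesh interpolation, Sinkhorn iterations and masked attention. Tensor fields are integrated one coordinate at a time, so we take $\mathbf X$ to be scalar. Arithmetic operations and comparisons are exact and have unit cost.

Direct evaluation of (1) takes quadratic time. Choromanski et al. (2024, Lemma 3.3) showed that it costs at most a logarithmic factor more than multiplication by matrices of the form $[f(x_i+y_j)]$. They call $f$ *cordial* when the latter can be done in near-linear time. This paper contributes the following:

1. We show that, in depth-first order, plain subdivision into quadrants already breaks the distance matrix into few blocks of the form $[x_i+y_j]$ (Sec. 3.1).
2. We deduce the theorem for every weighted tree and every cordial $f$, with the same exponent (Sec. 3.2). The proof relies on no outside result.
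3. We recover the bounds for the specific function classes, using only textbook polynomial arithmetic (Sec. 3.2.1 and Appendix A.2).

## 2 Related work

The proof of Choromanski et al. (2024) extends the algorithm of Choromanski et al. (2022) for unweighted trees. It finds a balanced separator and regroups the components into two subtrees that share a pivot, each with at least a quarter of the vertices. It stores this recursive decomposition in an IntegratorTree, with eight arrays at each internal node. It then corrects for the shared pivot and solves an unbalanced recurrence.

The shortest earlier argument we know is a folklore variant. One deletes a centroid, computes as if every path passed through it, subtracts the resulting false terms within each component, and recurses. For unweighted trees this is the single-vertex case of the backbone method of Roy et al. (2026, Sec. 2), and it adapts to cordial functions. It avoids the regrouping, but it needs the existence and computation of centroids, new traversals of the components at every level, and the cancellation step. The proof below needs none of these. It traverses the tree once, always splits at midpoints, and adds each term of (1) exactly once.

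Centroids also underlie the distance-counting algorithm of Gaspers and Lau (2019), and the classical representation of all tree distances by structured matrices of total side length $O(N\log N)$ (Frederickson and Johnson, 1983; see also Gawrychowski et al., 2017, Lemma 3).

**Range minima and block subdivision:** Our ingredients are known separately. Lemma 3.1 is the Euler-tour reduction of lowest common ancestors to range minima (Berkman and Vishkin, 1993; Bender and Farach-Colton, 2000). Dividing a matrix until its blocks become tractable is the principle of hierarchical matrices (Hackbusch, 1999).

Up to a change of sign, our visible pairs of distinct intervals are the edges of a horizontal visibility graph (Luque et al., 2009). These graphs are known to be outerplanar, hence sparse (Gutin et al., 2011). A related linear bound on the number of "mixed" blocks of a matrix appears in the theory of twin-width (Bonnet et al., 2022; Pilipczuk et al., 2022, Lemma 6), where it comes from the Marcus–Tardos theorem. What we add is the observation that visibility between block minima can replace separators in tree-field integration.

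## 3 Separator-Free Tree-Field Integrators

We first replace the tree by an array and prove two facts about pairs of its intervals (Sec. 3.1). One gives the algorithm and the other gives its running time (Sec. 3.2).

### 3.1 Depth arrays - preliminaries

Root $\mathcal T$ anywhere. Let $v_1,\dots,v_{2N-1}$ be a depth-first walk from the root that traverses each edge once in each direction. Repeat the root at the end until the length is the next power of two, $n<4N$. Put $h_i=\mathrm{dist}(\mathrm{root},v_i)$. The walk and the array $h$ are computed in time $O(N)$.

**Lemma 3.1 (Distances).** *For $i\le j$,*

$$
\mathrm{dist}(v_i,v_j)=h_i+h_j-2\min_{i\le k\le j}h_k .
$$

The standard proof is recalled in Appendix A.1.

For each $s\in\{1,2,4,\dots,n\}$, divide $\{1,\dots,n\}$ into $n/s$ consecutive intervals of length $s$. A *pair of size $s$* is a pair $(I,J)$ of these intervals with $I\le J$, meaning that $I$ equals or precedes $J$. Let $m(I)$ be the minimum of $h$ on $I$. Let $c(I,J)$ be the minimum of $h$ on the indices strictly between $I$ and $J$, or $+\infty$ if there are none. Call the pair **hidden** if

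$$
c(I,J)\le\max\{m(I),m(J)\},
$$

and **visible** otherwise. In particular, $(I,I)$ is always visible.

**Lemma 3.2 (Visibility).**

*(a) If $(I,J)$ is a hidden pair of size $s$, then $\mathrm{dist}(v_i,v_j)=x_i+y_j$ for all $i\in I$ and $j\in J$. Given $c(I,J)$, the sequences $x$ and $y$ can be computed in time $O(s)$.*

*(b) At most $3n/s$ pairs of size $s$ are visible.*

*Proof.* (a) Let $c=c(I,J)$. One scan of each interval computes

$$
\alpha_i=\min\{c,\,h_i,\dots,h_{\max I}\},\qquad \beta_j=\min\{c,\,h_{\min J},\dots,h_j\}.
$$

Both numbers are at most $c$, and one of them equals $c$ because the pair is hidden. So the minimum of $h$ on $[i,j]$ is $\min\{\alpha_i,\beta_j\}=\alpha_i+\beta_j-c$. By Lemma 3.1, we can take

$$
x_i=h_i+c-2\alpha_i,\qquad y_j=h_j+c-2\beta_j. \tag{2}
$$

(b) Let $(I,J)$ be visible with $I<J$. Every interval of length $s$ between them has minimum greater than both $m(I)$ and $m(J)$. If $m(J)\le m(I)$, then $J$ is the first interval after $I$ whose minimum is at most $m(I)$, so $I$ determines $J$. Otherwise, by symmetry, $J$ determines $I$. Each case gives at most $n/s$ pairs, and there are $n/s$ more with $I=J$. $\square$

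### 3.2 Integrating by quadrants

Set $z_j=\mathbf X[v_j]$ if step $j$ is the first visit to $v_j$, and $z_j=0$ otherwise. Let $\mathbf A=[f(\mathrm{dist}(v_i,v_j))]_{i,j=1}^n$. Then $(\mathbf A\mathbf z)_i=(\mathbf M_f\mathbf X)[v_i]$, so it suffices to compute $\mathbf A\mathbf z$.

Start with $\mathbf u=\mathbf 0\in\mathbb R^n$ and call the following procedure with $I=J=\{1,\dots,n\}$ and $c=+\infty$. Its third argument is always $c(I,J)$.

> **Add$(I,J,c)$**
>
> 1. If $(I,J)$ is hidden, compute $x,y$ from (2). For the implicitly given matrix $\mathbf C=[f(x_i+y_j)]$, add $\mathbf C\mathbf z_J$ to $\mathbf u_I$ and $\mathbf C^\top\mathbf z_I$ to $\mathbf u_J$.
> 2. Otherwise, if $I=\{i\}$ and $J=\{j\}$, evaluate $\mathbf A_{ij}=f(h_i+h_j-2\min\{h_i,c,h_j\})$. Add $\mathbf A_{ij}z_j$ to $u_i$ and, if $i\ne j$, add $\mathbf A_{ij}z_i$ to $u_j$.
> 3. Otherwise, call Add$(I',J',c(I',J'))$ for all halves $I'$ of $I$ and $J'$ of $J$ with $I'\le J'$.

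In step 3, $c(I',J')$ is the minimum of $c$ and those $h_k$ with $k\in I\cup J$ strictly between $I'$ and $J'$. Thus, apart from its products and evaluations of $f$, a call of size $s$ only scans $I$ and $J$, in time $O(s)$.

#### 3.2.1 Cordial functions and the running time

**Definition 3.3 (Choromanski et al., 2024).** For $d\ge0$, a function $f$ is *$d$-cordial* if, given any reals $x_1,\dots,x_a$ and $y_1,\dots,y_b$, the matrix $[f(x_i+y_j)]$ can be applied to a vector in time $O((a+b)\log^d(a+b))$.

Exchanging $x$ and $y$ handles the transpose. The case $a=b=1$ evaluates $f$ in constant time.

**Theorem 3.4 (Cordial integration).** *Let $f$ be $d$-cordial. On every weighted tree with $N$ vertices, the sums (1) can be computed exactly in time $O(N\log^{d+1}N)$.*

*Proof.* The call Add$(I,J,c)$ adds $\mathbf A_{ij}z_j$ to $u_i$ exactly once for each $(i,j)\in(I\times J)\cup(J\times I)$. Since $\mathbf A$ is symmetric, this follows from Lemma 3.2(a) in step 1 and from Lemma 3.1 in step 2. In step 3 it follows by induction, because the subcalls partition this set of entries. So the first call produces $\mathbf u=\mathbf A\mathbf z$.

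Every call of size $s<n$ is one of at most four made by a visible pair of size $2s$, and no pair is called twice. By Lemma 3.2(b), there are at most $6n/s$ calls of size $s$. Each takes time $O(s\log^d(2s))$, excluding its subcalls. Each of the $1+\log_2 n$ sizes therefore costs $O(n\log^d n)$, and $n<4N$. $\square$

This completes the proof of the theorem. For completeness, we verify cordiality for the function classes of Choromanski et al. (2024). These verifications are not new. The function $f$ is fixed, and complex exponentials have unit cost. We use two textbook facts (von zur Gathen and Gerhard, 2013, Chapters 8 and 10), for $k\ge2$:

- **(F1)** Two complex polynomials of degree at most $k$ can be multiplied in time $O(k\log k)$.
- **(F2)** A complex polynomial of degree at most $k$ can be evaluated at $k$ given points in time $O(k\log^2k)$.

**Polynomial, exponential and trigonometric functions:** Let $f$ be a finite linear combination of terms $t^re^{\lambda t}$, with integers $r\ge0$ and $\lambda\in\mathbb C$. By the binomial theorem, $f(x+y)=\sum_{\ell=1}^R\phi_\ell(x)\psi_\ell(y)$, where $R$ depends only on $f$ and each factor is a multiple of such a term. Hence

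$$
\sum_j f(x_i+y_j)z_j=\sum_{\ell=1}^R\phi_\ell(x_i)\sum_j\psi_\ell(y_j)z_j ,
$$

and all these values are obtained in time $O(a+b)$. So $f$ is $0$-cordial, and integration takes time $O(N\log N)$.

**Rational functions times exponentials:** Let $f(t)=e^{\lambda t}P(t)/Q(t)$ for polynomials $P,Q$. As in Cabello (2022), write

$$
\sum_{j=1}^b z_je^{\lambda y_j}\frac{P(t+y_j)}{Q(t+y_j)}=\frac{U(t)}{W(t)},\qquad W(t)=\prod_{j=1}^bQ(t+y_j).
$$

Adding the fractions in pairs produces $U$ and $W$ in $\lceil\log_2b\rceil$ rounds. The degrees in each round sum to $O(b)$, so a round costs $O(b\log b)$ by (F1). The required outputs are $e^{\lambda x_i}U(x_i)/W(x_i)$, and (F2) gives them in time $O((a+b)\log^2(a+b))$. In our algorithm every $x_i+y_j$ is an actual distance in $\mathcal T$, so $W(x_i)\neq0$ whenever $Q$ has no zero at such a distance.

Thus $f$ is $2$-cordial, and integration takes time $O(N\log^3N)$. This includes the bounds of Choromanski et al. (2024) for rational functions and for $e^{\lambda t}/(t+\gamma)$. Their exponent $3+\epsilon$ in the rational case differs from ours only through the cost assigned to polynomial multiplication.

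**Exponentiated quadratics and rational weights:** Suppose the edge weights lie in $\{1/q,\dots,p/q\}$ for positive integers $p,q$. Then every $f$ that can be evaluated in constant time can be integrated in time $O(pN\log^2N)$ (Appendix A.2). This covers exponentiated quadratics on such trees, and arbitrary $f$ on unweighted trees.

## 4 Conclusion

Fast tree-field integration follows from two facts about an array. A low enough value between two intervals makes their distance block additive, and only linearly many pairs of intervals lack such a value. The shape of the tree and its vertex degrees play no role once the depths are listed. Our contribution is the simpler proof: the general bound is unchanged, and we make no claim about practical running times or floating-point stability.

## Appendix A. Remaining proofs

### A.1 Proof of Lemma 3.1

Let $w$ be the lowest common ancestor of $v_i$ and $v_j$. The steps that the walk spends in the subtree rooted at $w$ are consecutive, so $v_i,\dots,v_j$ all lie in that subtree. One of them is $w$, because every walk from $v_i$ to $v_j$ passes through $w$. Hence $\min_{i\le k\le j}h_k=\mathrm{dist}(\mathrm{root},w)$. The path from $v_i$ up to $w$ and down to $v_j$ has length $h_i+h_j-2\,\mathrm{dist}(\mathrm{root},w)$. $\square$

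### A.2 Trees with rational weights

Let the weights lie in $\{1/q,\dots,p/q\}$. Multiply them by $q$ and replace $f(t)$ by $f(t/q)$, so that they become integers in $\{1,\dots,p\}$. If $p>N$, direct evaluation in time $O(N^2)$ already meets the claimed bound. Assume therefore that $p\le N$.

Consider a hidden pair $(I,J)$ of size $s$, and let $k$ be an index between $I$ and $J$ with $h_k=c(I,J)$. By Lemma 3.1, the numbers in (2) are $x_i=\mathrm{dist}(v_i,v_k)$ and $y_j=\mathrm{dist}(v_k,v_j)$. Consecutive vertices of the walk are equal or adjacent, so consecutive terms of each sequence are integers differing by at most $p$.

Let $x_*$ and $y_*$ be the minima of the two sequences. Then $x_i=x_*+\xi_i$ and $y_j=y_*+\eta_j$ for integers $0\le\xi_i,\eta_j<ps$. With $Z_\eta=\sum_{j\in J:\,\eta_j=\eta}z_j$, we have

$$
(\mathbf C\mathbf z_J)_i=\sum_{\eta=0}^{ps-1}f(x_*+y_*+\xi_i+\eta)\,Z_\eta .
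$$

This is the coefficient of $t^{\,ps-1+\xi_i}$ in

$$
\Big(\sum_{r=0}^{2ps-2}f(x_*+y_*+r)\,t^r\Big)\Big(\sum_{\eta=0}^{ps-1}Z_\eta\,t^{\,ps-1-\eta}\Big).
$$

By (F1), all the coefficients are found in time $O(ps\log(2ps))=O(ps\log N)$. The same holds for $\mathbf C^\top\mathbf z_I$. The proof of Theorem 3.4 gives at most $6n/s$ calls of each size $s$, so the total time is $O(pN\log^2N)$. $\square$
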